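\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}

\title{A hierarchy of discounted forecasters for non-stationary kernel bandits with changing action sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bandits whose reward function drifts in a reproducing kernel Hilbert space (RKHS) while the set of available actions changes from round to round. Let $P\ge1$ bound the RKHS path length, and let the effective dimension of the kernel grow as $n^\alpha$, $0<\alpha<1$. We split the covariance of the learner's own randomization into spectral bands and run a separate ensemble of discounted forecasters on each band. For adaptively chosen action sets of any size, the expected dynamic regret is $\widetilde O\big(T(P/T)^{\min\{1/3,\,(1-\alpha)/(2+2\alpha)\}}\big)$. The exponent cannot be improved as a function of $\alpha$, so the parametric rate $T^{2/3}P^{1/3}$ can be guaranteed exactly when $\alpha\le1/5$. For a bounded number of actions per round, the algorithm is minimax optimal for every kernel of rank at least two, up to logarithmic factors. If the environment is fixed in advance and the drift is evenly spread, a polynomial-time variant is optimal in the same sense for every number of actions.
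\end{abstract}

\section{Introduction}\label{sec:1}

We consider stochastic bandits with drifting rewards and changing action sets. In round $t$ a learner is shown a set $A_t$, selects $x_t\in A_t$, and receives a noisy value of $f_t(x_t)$. The unknown functions $f_t$ lie in the unit ball of an RKHS $\mathcal H$. Contextual bandits are a special case, in which $A_t$ consists of the context--action pairs with the current context. Performance is measured by the \emph{dynamic regret}, under a budget on the path length:
\[
\Reg_T=\sum_{t=1}^T\Big(\max_{x\in A_t}f_t(x)-f_t(x_t)\Big),\qquad \sum_{t=2}^T\|f_t-f_{t-1}\|_{\mathcal H}\le P .
\]

For a fixed finite set of arms the optimal order is $T^{2/3}P^{1/3}$ \cite{BGZ}. Sliding windows and discounting were applied to linear rewards with changing sets in \cite{CSZ,RVC}, and the corrected analysis of these methods gives $T^{3/4}P^{1/4}$ \cite{ZZ}. Hu, Yao, Zhang and Zhou \cite{HYZZ} recently recovered the order $T^{2/3}P^{1/3}$ in finite dimension.

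Less is known for kernels. Upper confidence bound methods give $\widetilde O(\gamma_T^{7/8}T^{3/4}P^{1/4})$, where $\gamma_T$ is the maximal information gain \cite{ZS,Deng}. If $\gamma_T\asymp T^\alpha$, this bound is vacuous for $\alpha\ge2/7$. The sharper bounds assume a fixed action set. They are $\widetilde O(\gamma_T^{1/3}T^{2/3}P^{1/3})$ \cite{HLT} and, for the Mat\'ern kernel of smoothness $\nu$ on $[0,1]^d$, $\widetilde O(T(P/T)^{\nu/(3\nu+d)})$ \cite{IT}. For this kernel Cai and Scarlett \cite{CS} proved the lower bound $T(P/T)^{\min\{1/3,\nu/(2\nu+d)\}}$ and asked whether the upper bounds can be improved. With changing action sets the optimal rate was, to our knowledge, open whenever $\gamma_T$ grows polynomially.

The usual way to handle arbitrary action sets is a reduction to online regression \cite{AL,FR,FGMZ}. It multiplies the regression regret by the dimension of the action set. In finite dimension this is affordable, and sharp dynamic regret bounds for regression are available \cite{Li}. In an RKHS the relevant dimension is a power of $T$. The reduction charges it for every error, including errors in the few directions that carry large features and must be relearned often.

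Our starting point is the hierarchical forecaster of Rokhlin \cite{Rokhlin} for online regression in RKHS, which builds on the discounted Vovk--Azoury--Warmuth algorithm of Jacobsen and Cutkosky \cite{JC}; see also \cite{RK}. That forecaster keeps a geometric grid of feature dimensions and learns a separate discount for each of them. We use this architecture to charge each error only the dimension of the scale at which it occurs. The algorithm has three levels.
\begin{itemize}
\item \emph{Level 1 (base experts).} The learner draws its action from a distribution $p$. We project the action onto the dyadic spectral bands of the second moment of $p$. These random features are uncorrelated, so each band has its own regression problem. On each band we run ridge forecasters with different discount schedules.
\item \emph{Level 2 (band experts).} An aggregating algorithm learns the schedule for each band.
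\item \emph{Level 3 (choice of an action).} The top level in \cite{Rokhlin} competes with the best single feature dimension. Here the band experts are added together, and $p$ is chosen to explore every band in proportion to its dimension.
\end{itemize}

To state the results, let $D(n)$ be the effective dimension at sample size $n$, defined in Section~\ref{sec:2}. Let $K\le\infty$ bound the number of actions per round, and put $\kappa(n)=\min\{K,D(n)\}$. For $\theta\in\{1,3\}$ define
\begin{equation}\label{rate}
\mathcal R_\theta=\sup_{n\ge1}\min\left\{T^{2/3}P^{1/3}\left(\frac{D(n)^2\kappa(n)^\theta}{n}\right)^{1/6},\ T\sqrt{\frac{\kappa(n)}{n}}\right\}.
\end{equation}
We obtain the regret $\widetilde O(\mathcal R_3)$ against adaptive environments. Against \emph{steady} environments, which are fixed in advance and drift by at most $P/T$ per round, we obtain $\widetilde O(\mathcal R_1)$. For $D(n)\asymp n^\alpha$ these bounds take the form $\widetilde O(T(P/T)^{\min\{1/3,e\}})$, with the following exponents.
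\begin{center}
\begin{tabular}{lccl}
\toprule
Environment & $e$ & $e$ for Mat\'ern & Matching lower bound\\
\midrule
adaptive, $K=\infty$ & $\frac{1-\alpha}{2+2\alpha}$ & $\frac{\nu}{2\nu+2d}$ & some kernel; every kernel if $\alpha\le\frac15$\\[4pt]
adaptive, $K=O(1)$ & $\frac{1}{2+2\alpha}$ & $\frac{2\nu+d}{4\nu+4d}$ & every kernel\\[4pt]
steady, $T\le K\le T^{O(1)}$ & $\frac{1-\alpha}{2}$ & $\frac{\nu}{2\nu+d}$ & every kernel\\
\bottomrule
\end{tabular}
\end{center}

Section~\ref{sec:2} fixes the model and introduces the spectral bands. In Section~\ref{sec:3}, Lemmas~\ref{lem:3}--\ref{lem:5} analyze discounting on one band. Theorems~\ref{th:2} and~\ref{th:3} give the two upper bounds, and Theorem~\ref{th:4} gives the lower bounds. Section~\ref{sec:4} lists the cases that remain open.

\section{Preliminaries}\label{sec:2}

Let $k$ be a kernel with $k(x,x)\le1$ and a separable RKHS $\mathcal H$. We identify an action $x$ with $z=k(\cdot,x)$, so that $f(x)=\langle f,z\rangle$. The set $\mathcal Z$ of all actions then lies in the unit ball of $\mathcal H$. For a positive operator $C$ write $\|u\|_C^2=\langle u,Cu\rangle$.

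In round $t$ the environment, which may use the whole past, chooses a finite nonempty set $A_t\subset\mathcal Z$ with $|A_t|\le K$ and a function $f_t$ with $\|f_t\|\le1$. Here $2\le K\le\infty$. The learner sees $A_t$, draws $z_t\in A_t$, and observes $y_t\in[-1,1]$. Given everything that precedes it, $y_t$ has mean $\langle f_t,z_t\rangle$. The path length is at most $P$ almost surely, and the numbers $1\le P\le T$ are known. Compact action sets can be replaced by their $1/T$-nets, which adds at most $1$ to the regret.

An environment is \emph{steady} if all $A_t,f_t$ are fixed in advance, $\|f_t-f_{t-1}\|\le P/T$, and the conditional law of $y_t$ depends only on $t$ and $z_t$. Throughout, $L=2+\log_2T$.

For a finitely supported distribution $p$ on $\mathcal Z$ put $\Sigma_p=\sum_zp(z)\,z\otimes z$. Let $\mathcal S$ be the closure of the convex set of these operators in the trace norm. The \emph{effective dimension} is
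\[
D(n)=\max\Big\{1,\ \sup_{\Sigma\in\mathcal S}\tr\big[n\Sigma(I+n\Sigma)^{-1}\big]\Big\}.
\]
The function $D$ is nondecreasing and $D(n)/n$ is nonincreasing. Hence $D$ is continuous, $D(n)\le n$ for $n\ge1$, and
\begin{equation}\label{2.1}
D(n')\le D(n)(1+n'/n).
\end{equation}
The inequality $\ln(1+x)\le\frac{x}{1+x}(1+\ln(1+x))$, applied to the eigenvalues, gives
\begin{equation}\label{2.2}
\ln\det(I+n\Sigma)\le L\,D(n),\qquad \Sigma\in\mathcal S,\quad 0\le n\le T.
\end{equation}

Fix an integer $J\ge0$. For $0\le j<J$ let $\Pi_j=\Pi_j(p)$ be the spectral projector of $\Sigma_p$ for the interval $(2^{-j-1},2^{-j}]$. Let $\Pi_J$ be the projector for $[0,2^{-J}]$. These projectors sum to $I$, and
\begin{equation}\label{2.3}
2^{-j-1}\Pi_j\preceq\Pi_j\Sigma_p\preceq2^{-j}\Pi_j,\qquad \Pi_j\Sigma_p\preceq\Sigma_p,\qquad j<J.
\end{equation}
Put $\kappa_j=\kappa(2^j)$.

\begin{lemma}\label{lem:1}
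Let $p$ be supported on at most $K$ actions, let $z\sim p$, and let $y\in[-1,1]$ satisfy $\E(y\mid z)=\langle f,z\rangle$. Then for $0\le j\le J$,
\begin{equation}\label{2.4}
2^j\,\E\|\Pi_jz\|^2\le2\kappa_j,\qquad \E(\Pi_jz\otimes\Pi_jz)=\Pi_j\Sigma_p,\qquad \E(y\,\Pi_jz)=\Pi_j\Sigma_pf .
\end{equation}
Moreover, for every $g\in\mathcal H$,
\begin{equation}\label{2.5}
\E(\langle g,\Pi_jz\rangle-y)^2-\E(\langle f,\Pi_jz\rangle-y)^2=\|g-f\|^2_{\Pi_j\Sigma_p}.
\end{equation}
\end{lemma}
\begin{proof}
The first quantity in \eqref{2.4} is the sum of the numbers $x=2^j\lambda\in[0,1]$ over the eigenvalues $\lambda$ in band $j$. At most $K$ of them are nonzero, and $x\le2x/(1+x)$. Thus the sum is at most $\min\{K,2D(2^j)\}$. The two identities hold because $\Pi_j$ commutes with $\Sigma_p$. Expanding the squares gives \eqref{2.5}.
\end{proof}

By \eqref{2.5}, $f$ is a best linear predictor of $y$ from band $j$ alone, although $y$ depends on all bands. The bands themselves depend on $p$, so the choice of $p$ is circular. We break the circle by mixing several distributions, a known substitute for a fixed point \cite{FH,EVI}.

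\begin{lemma}\label{lem:2}
Let $A$ be finite. Suppose that a function $h_p:A\to[-H,H]$ is assigned to every distribution $p$ on $A$. For any accuracy $\delta>0$ there are distributions $p^1,\dots,p^N$, with $N\le1+2H^2\delta^{-2}\ln|A|$, such that
\[
\max_{z\in A}\ \avg h_p(z)\le\avg\,\E_{z\sim p}h_p(z)+\delta,
\]
where $\avg$ is the arithmetic mean over $p=p^1,\dots,p^N$.
\end{lemma}
\begin{proof}
Run exponential weights on $A$. When it plays $p^i$, give it the gain vector $h_{p^i}$. Its average regret after $N$ steps is at most $H\sqrt{2\ln|A|/N}$ \cite[Theorem 2.2]{CBL}.
\end{proof}

For the lower bound we need the restricted invertibility theorem, in the following form.

\begin{theorem}[\cite{SS}]\label{th:1}
Let $w_1,\dots,w_N$ be vectors with $W=N^{-1}\sum_iw_i\otimes w_i\ne0$. Then some $\lfloor\tr W/(4\|W\|)\rfloor$ of them have a Gram matrix $G\succeq\frac14(\tr W)I$.
\end{theorem}

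\section{Main results}\label{sec:3}

Fix $\theta\in\{1,3\}$ and put
\[
\Psi=\frac{\mathcal R_\theta^2}{T}=\sup_{n\ge1}\min\left\{\left(\frac{TP^2D(n)^2\kappa(n)^\theta}{n}\right)^{1/3},\ \frac{T\kappa(n)}n\right\},\qquad R_j=\frac{\Psi}{\kappa_j}.
\]
Note that $1\le\Psi\le T$. The number $R_j$ is the cumulative squared error that we can afford on band $j$. Let $J$ be the least $j\ge0$ with $T2^{-j}\le R_j$. On band $J$ it will suffice to predict zero, since
\begin{equation}\label{3.1}
T\kappa_J2^{-J}\le\Psi .
\end{equation}
For $j<J$ let $s_j\ge0$ be the largest integer with $4^{s_j}\le T/(2^jR_j)$.

\begin{lemma}\label{lem:3}
For $j<J$ and $0\le i\le s_j$,
\begin{equation}\label{3.2}
P\,2^i\,D\!\left(\frac{T}{4^iR_j}\right)\le\Psi\kappa_j^{(1-\theta)/2}.
\end{equation}
Furthermore, $R_j\ge P$, $s_j+1\le L$ and $J+1\le L$.
\end{lemma}
\begin{proof}
Let $2^j\le n<T/R_j$. Then $T\kappa(n)/n>\kappa_jR_j=\Psi$, so the definition of $\Psi$ forces
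\[
TP^2D(n)^2\kappa_j^\theta/n\le\Psi^3 .
\]
By continuity this also holds for $n=T/R_j$. Substituting $n=T/(4^iR_j)$ gives \eqref{3.2}. For $i=0$ we get $P\kappa_j\le PD(T/R_j)\le\Psi$, that is, $R_j\ge P\ge1$. Consequently $2^j<T$ and $4^{s_j}\le T$ for all $j<J$.
\end{proof}

We now describe discounting on a fixed band $j<J$. Write $R=R_j$, $s=s_j$, $b=2^{-s}$ and $v=P/R\le1$. A \emph{schedule} is a sequence of integers $0=c_1\le\dots\le c_T\le P/b$. A forecaster with schedule $c$ holds a vector $g_t$ and an operator $C_t$. In round $t$ it receives a positive semidefinite operator $S_t$ of finite rank. It then computes $C_t^+=(C_t^{-1}+S_t)^{-1}$ and a vector $g_t^+$, which will be specified later. Between rounds it applies the rule
\begin{equation}\label{3.3}
(g_t,C_t)=\begin{cases}(0,\ vI),& t=1\text{ or }\lfloor bc_t\rfloor>\lfloor bc_{t-1}\rfloor,\\[2pt]
\big(g_{t-1}^+,\ C_{t-1}^++vb(c_t-c_{t-1})I\big),&\text{otherwise.}\end{cases}
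\end{equation}
The first case is a \emph{restart}. Less than $vI$ is added between restarts, so $C_t\preceq2I$.

The forecasters in \cite{JC,Rokhlin} discount by dividing $C$ by a scalar. Rule \eqref{3.3} uses the additive discount of the Kalman filter, which forgets fastest in the best-measured directions. Its worst-case regret was studied in \cite{MVC}. Cutting time according to the comparator's path length, as we do next, is a standard device; see \cite{BW}.

\begin{lemma}\label{lem:4}
Let $0=P_1\le\dots\le P_T\le P$ satisfy $\|f_t-f_{t'}\|\le P_t-P_{t'}$ for $t'\le t$. Put $c_t=\lfloor P_t/b\rfloor$, and let $u_t=f_{t'}$, where $t'$ is the first round with $c_{t'}=c_t$. Then, for any choice of the vectors $g_t^+$,
\[
2^{-j}\sum_{t=1}^T\|u_t-f_t\|^2\le4R,\qquad \sum_{t=1}^T\Delta_t\le6R,
\]
where $\Delta_t=\|u_t-g_t\|^2_{C_t^{-1}}-\|u_t-g_t^+\|^2_{(C_t^+)^{-1}}$.
\end{lemma}
\begin{proof}
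We have $\|u_t-f_t\|\le b$, and $T2^{-j}b^2\le4R$ by the choice of $s$. This is the first inequality.

For the second, we bound the growth of the potential between rounds. After a restart the potential is at most $1/v$, and there are at most $P+1$ restarts. If $c_t=c_{t-1}$, nothing changes. In the remaining case put $m=c_t-c_{t-1}\ge1$. Then $\|u_t-u_{t-1}\|\le(m+1)b\le2mb$. The formula $\|e\|^2_{C^{-1}}=\sup_x(2\langle e,x\rangle-\|x\|_C^2)$ implies
\[
\|e+e'\|^2_{(C+aI)^{-1}}\le\|e\|^2_{C^{-1}}+\|e'\|^2/a .
\]
Hence the potential grows by at most $(2mb)^2/(vbm)=4mb/v$. The numbers $mb$ sum to at most $P$, so $\sum_t\Delta_t\le(5P+1)/v\le6R$.
\end{proof}

\begin{lemma}\label{lem:5}
Let the schedule $c$ and the operators $S_t$ be random. Suppose that for every $t$ and every value of $c_t$ there is $\Sigma\in\mathcal S$ with $\E(S_t\mid c_t)\preceq\Sigma$. Then
\[
\Gamma:=\sum_{t=1}^T\ln\det(I+C_tS_t)\qquad\text{satisfies}\qquad \E\Gamma\le3L^3\Psi\kappa_j^{(1-\theta)/2}.
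\]
\end{lemma}
\begin{proof}
(1) \emph{Splitting into time scales.} For $0\le i\le s$ partition the rounds into blocks $B$ of level $i$ according to the value of $\lfloor2^ibc_t\rfloor$. There are at most $2P2^i$ possible values. We claim that
\begin{equation}\label{3.4}
\Gamma\le(s+1)\sum_{i=0}^s\ \sum_{B\text{ of level }i}\ln\det\Big(I+v2^{-i}\sum_{t\in B}S_t\Big).
\end{equation}
The rank-one terms of $S_t$ can be processed one at a time, so we may assume $S_t=x_t\otimes x_t$. Consider the rounds from a restart $t_0$ up to the next restart, and put $m_t=c_t\bmod2^s$. On the span of the $x_t$, the operator $C_t$ is the Kalman covariance of a Gaussian random walk observed through $x_t$ with unit noise. The numbers $1+\|x_t\|^2_{C_t}$ are the successive conditional variances of the observations. Their product is therefore $\det(I+G)$, where
\[
G_{tt'}=vb\,\big(2^s-m_{t_0}+\min\{m_t,m_{t'}\}\big)\langle x_t,x_{t'}\rangle .
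\]
For real numbers $a_0,\dots,a_{2^s-1}$,
\[
\sum_{m,m'}(2^s+\min\{m,m'\})a_ma_{m'}=2^s\Big(\sum_ma_m\Big)^2+\sum_{l\ge1}\Big(\sum_{m\ge l}a_m\Big)^2\le(s+1)\sum_{Q}|Q|\Big(\sum_{m\in Q}a_m\Big)^2,
\]
where $Q$ runs over the dyadic intervals of $\{0,\dots,2^s-1\}$. Indeed, the binary expansion of its length splits each suffix into at most $s$ dyadic intervals. An interval $Q$ occurs in at most $|Q|$ suffixes, and the Cauchy--Schwarz inequality applies.

By the Schur product theorem, $G\preceq(s+1)\sum_{i=0}^sG^i$. Here $G^i_{tt'}=v2^{-i}\langle x_t,x_{t'}\rangle$ if $t,t'$ share a block of level $i$, and $G^i_{tt'}=0$ otherwise. The function $\ln\det(I+\cdot)$ is monotone and subadditive on positive semidefinite matrices, which proves \eqref{3.4}.

(2) \emph{Taking expectations.} Index the blocks by the possible values of $\lfloor2^ibc_t\rfloor$ and put $T_B=\E|B|$. By assumption, $\E\sum_{t\in B}S_t\preceq T_B\Sigma$ for some $\Sigma\in\mathcal S$. Concavity of $\ln\det$ and \eqref{2.2} bound the expected term of $B$ by $LD(v2^{-i}T_B)$. Apply \eqref{2.1} with $n_i=T/(4^iR)$, and then \eqref{3.2}:
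\[
\sum_{B\text{ of level }i}D(v2^{-i}T_B)\le D(n_i)\Big(2P2^i+\frac{v2^{-i}T}{n_i}\Big)=3P2^iD(n_i)\le3\Psi\kappa_j^{(1-\theta)/2}.
\]
It remains to use $s+1\le L$.
\end{proof}

We can now define the main algorithm. Take $\theta=3$ and $\eta=\frac12\sqrt{T/(L^3\Psi)}$. In round $t$ the algorithm draws a distribution $p_t$ and an action $z_t\sim p_t$. Band $j<J$ then receives the feature and the loss
\[
x_{t,j}=\Pi_j(p_t)z_t,\qquad \ell_{t,j}(g)=(\langle g,x_{t,j}\rangle-y_t)^2 .
\]
\begin{itemize}
\item \emph{Level 1.} For each $j<J$ and each schedule, run \eqref{3.3} with $S_t=x_{t,j}\otimes x_{t,j}$ and
\[
g_t^+=\arg\min_{\|g\|\le1}\big\{\|g-g_t\|^2_{C_t^{-1}}+\ell_{t,j}(g)\big\}.
\]
We use ridge predictions instead of Vovk--Azoury--Warmuth predictions because \eqref{2.5} needs a predictor that is linear in the feature.
\item \emph{Level 2.} Let $\widehat g_{t,j}$ be the exponentially weighted average of the vectors $g_t$ over all schedules, with the uniform prior, the losses $\ell_{t,j}$ and the learning rate $1/8$. Put $\widehat g_{t,J}=0$.
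\item \emph{Level 3.} Apply Lemma~\ref{lem:2} on $A_t$, with accuracy $1/\eta$, to
\[
h_p(z)=\sum_{j=0}^J\langle\widehat g_{t,j},\Pi_j(p)z\rangle+B_p(z),\qquad B_p(z)=\sum_{j=0}^J\frac{2^j\|\Pi_j(p)z\|^2}{\eta\kappa_j}.
\]
Draw $p_t$ uniformly from the resulting list.
\end{itemize}

\begin{theorem}\label{th:2}
For every kernel, every $K\le\infty$ and every adaptive environment, this algorithm satisfies
\[
\E\Reg_T\le18L^{5/2}\,\mathcal R_3 .
\]
\end{theorem}
\begin{proof}
(1) \emph{Bounding the regret of one round.} Put $e_{t,j}=f_t-\widehat g_{t,j}$ and
\[
W_t(p)=\sum_{j=0}^J\kappa_j2^{-j}\|\Pi_j(p)e_{t,j}\|^2 .
\]
By the inequality of arithmetic and geometric means, $|\sum_j\langle e_{t,j},\Pi_jz\rangle|\le B_p(z)+\frac\eta4W_t(p)$. The projectors sum to $I$, so for all $p$ and $z$,
\[
h_p(z)-2B_p(z)-\frac\eta4W_t(p)\ \le\ \langle f_t,z\rangle\ \le\ h_p(z)+\frac\eta4W_t(p).
\]
Use the right inequality for the best action and the left one for $z\sim p$, and average over the list. We have $\E_{z\sim p}B_p(z)\le2L/\eta$ by \eqref{2.4}. Lemma~\ref{lem:2} and summation over $t$ give
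\begin{equation}\label{3.5}
\E\Reg_T\le\frac{5LT}\eta+\frac\eta2\,\E\sum_{t=1}^TW_t(p_t).
\end{equation}

(2) \emph{Bounding the regret of a base expert.} Fix $j<J$. Let $P_t$ be the actual path length up to round $t$, and take $c_t,u_t$ from Lemma~\ref{lem:4}. Both are determined before $p_t$ and $z_t$ are drawn. Consider the forecaster with schedule $c$. Let $F$ be the quadratic function minimized at Level 1, and put $\sigma^2=\|x_{t,j}\|^2_{C_t}$. The unconstrained minimum of $F$ is $\ell_{t,j}(g_t)/(1+\sigma^2)$. Since $g_t^+$ minimizes $F$ over a convex set containing $u_t$,
\[
F(u_t)\ge\frac{\ell_{t,j}(g_t)}{1+\sigma^2}+\|u_t-g_t^+\|^2_{(C_t^+)^{-1}} .
\]
As $\ell_{t,j}(g_t)\le4$, it follows that $\ell_{t,j}(g_t)-\ell_{t,j}(u_t)\le\Delta_t+4\ln(1+\sigma^2)$. By Lemma~\ref{lem:4}, the sum over $t$ is at most $6R_j+4\Gamma$.

(3) \emph{Bounding the error of a band expert.} A schedule is determined by the first rounds, if any, at which it reaches $1,2,\dots,\lfloor P/b\rfloor$. So there are at most $T^{P/b}$ schedules, and $P/b\le R_j$ by \eqref{3.2}. The losses are $1/8$-exp-concave on the unit ball. Hence, on every realization, Level 2 has regret at most $8LR_j$ against every schedule \cite[Theorem 3.2]{CBL}. Thus
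\[
\sum_{t=1}^T\big(\ell_{t,j}(\widehat g_{t,j})-\ell_{t,j}(u_t)\big)\le8LR_j+6R_j+4\Gamma .
\]
By \eqref{2.3} and \eqref{2.4}, $\E(S_t\mid c_t)\preceq\E(\Sigma_{p_t}\mid c_t)\in\mathcal S$. Lemma~\ref{lem:5} gives $\E\Gamma\le3L^3R_j$.

Now apply \eqref{2.5} to $\widehat g_{t,j}$ and to $u_t$, conditionally on everything that precedes the draw of $z_t$. By \eqref{2.3} and Lemma~\ref{lem:4}, the terms involving $u_t-f_t$ sum to at most $4R_j$. We obtain
\[
\E\sum_{t=1}^T2^{-j-1}\|\Pi_j(p_t)e_{t,j}\|^2\le(8L+10+12L^3)R_j\le16L^3R_j .
\]

(4) \emph{Adding the bands.} Each band $j<J$ contributes at most $32L^3\kappa_jR_j=32L^3\Psi$ to $\E\sum_tW_t(p_t)$. Band $J$ contributes at most $\Psi$ by \eqref{3.1}. Therefore \eqref{3.5} is at most $5LT/\eta+16\eta L^4\Psi=18L^{5/2}\sqrt{T\Psi}$.
\end{proof}

In this proof both the bias and the noise of band $j$ are multiplied by $\kappa_j$. In a steady environment only the bias has to be. To separate the two, we use the layering of Auer \cite{Auer}, applied to kernels in \cite{Valko}, and add random exploration to control the bias.

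Take $\theta=1$, $\varepsilon=\sqrt{\Psi/T}$ and $\varepsilon_q=2^{-q}$. Let $q_*\le L$ be the least $q\ge0$ with $\varepsilon_q\le\varepsilon$. Put $\lambda=4\ln(2KL^2T^2)$ and $\beta=2\lambda L$. Each layer $q<q_*$ keeps one forecaster $(g_j,C_j)$ for each band $j<J$; we suppress the indices $t$ and $q$. Its schedule is the one in Lemma~\ref{lem:4} for $P_t=(t-1)P/T$. Round $t$ starts at layer $0$ with $A^0=A_t$. At layer $q<q_*$ it proceeds as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:2} on $A^q$, with accuracy $1$, to
\[
h_p(z)=\sum_{j<J}\frac{\|\Pi_j(p)z\|^2_{C_j}}{\varepsilon_q^2}+\sum_{j\le J}\frac{2^j\|\Pi_j(p)z\|^2}{\kappa_j}.
\]
Put $\overline\Pi_j=\avg\Pi_j(p)$ and $S_j=\avg\,(\Pi_j(p)\Sigma_p)$.
\item If $\sum_{j<J}\tr(C_jS_j)>\varepsilon_q^2$, exploration is \emph{forced}. Otherwise explore with probability $\varepsilon/\varepsilon_q$. To explore, draw $p$ uniformly from the list, play $z_t\sim p$, set
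\begin{equation}\label{3.6}
C_j^+=(C_j^{-1}+S_j)^{-1},\qquad g_j^+=C_j^+\big(C_j^{-1}g_j+y_t\Pi_j(p)z_t\big),
\end{equation}
and end the round.
\item If there was no exploration, put $\widehat f(z)=\sum_{j<J}\langle g_j,\overline\Pi_jz\rangle$ and pass to layer $q+1$ with
\[
A^{q+1}=\big\{z\in A^q:\ \widehat f(z)\ge\max\nolimits_{A^q}\widehat f-4\beta\varepsilon_q\big\}.
\]
\end{enumerate}
A round that reaches layer $q_*$ plays any action from $A^{q_*}$. Layers that do not explore set $(g_j^+,C_j^+)=(g_j,C_j)$, which corresponds to $S_t=0$. All layers then apply \eqref{3.3}.

\begin{theorem}\label{th:3}
For every kernel, every $K<\infty$ and every steady environment, the layered algorithm satisfies
\[
\E\Reg_T=O\big(L^5\ln(KT)\,\mathcal R_1\big)
\]
with an absolute constant.
\end{theorem}
\begin{proof}
Whenever step 3 is reached, Lemma~\ref{lem:2} and \eqref{2.4} give
\begin{equation}\label{3.7}
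\avg h_p(z)\le2L+2\le3L,\qquad z\in A^q .
\end{equation}
Let $\overline g_j$ follow the same recursion as $g_j$, with $S_jf_t$ in place of $y_t\Pi_j(p)z_t$. Put $\overline g_J=0$. Then
\[
\widehat f(z)-\langle f_t,z\rangle=\underbrace{\sum_{j<J}\langle g_j-\overline g_j,\overline\Pi_jz\rangle}_{\text{noise}}+\underbrace{\sum_{j\le J}\langle\overline g_j-f_t,\overline\Pi_jz\rangle}_{\text{bias}} .
\]

(1) \emph{Bounding the noise.} Give every pair $(t,q)$ its own independent exploration coin and its own independent seed for generating $(p,z_t,y_t)$. Fix $q$, and condition on all coins and on the seeds of the layers below $q$. Steps 1 and 2 do not use $g_j$. By induction, the conditioning therefore fixes the rounds that reach layer $q$, their sets $A^q$, the lists, the operators $C_j,S_j$, and the decisions to explore.

By \eqref{2.4}, the vectors $\zeta=y_t\Pi_j(p)z_t-S_jf_t$ of the different exploration rounds are now independent and centered. They satisfy $\|\zeta\|\le2$ and $\E(\zeta\otimes\zeta)\preceq S_j$. The difference $\xi=g_j-\overline g_j$ obeys $\xi^+=C_j^+(C_j^{-1}\xi+\zeta)$. Its covariance is at most $C_j$ by induction, since $C_j^+(C_j^{-1}+S_j)C_j^+=C_j^+$.

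A single $\zeta$ enters $\xi$ as $C_j^+\zeta$, whose $(C_j^+)^{-1}$-norm is at most $2\sqrt2$. Later steps do not increase its norm in the current metric. This is clear for \eqref{3.3}, and for \eqref{3.6} it follows from $\|C^+C^{-1}u\|_{(C^+)^{-1}}\le\|u\|_{C^{-1}}$. Thus, for fixed $x$, the variable $\langle\xi,x\rangle$ is a sum of independent centered terms, each bounded by $3\|x\|_{C_j}$, with total variance at most $\|x\|_{C_j}^2$. By Bernstein's inequality, its modulus exceeds $\lambda\|x\|_{C_j}$ with probability at most $2e^{-\lambda/4}$.

Take $x=\overline\Pi_jz$ and a union bound over $t,q,j,z$. With probability at least $1-1/T$, the noise at step 3 is always bounded by
\[
\lambda\sum_{j<J}\|\overline\Pi_jz\|_{C_j}\le\lambda\sqrt{L\cdot3L}\,\varepsilon_q\le\beta\varepsilon_q ,
\]
where we used convexity and \eqref{3.7}. The complementary event adds at most $2$ to the expected regret.

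(2) \emph{Bounding the bias.} If round $t$ reaches layer $q<q_*$, put
\[
W_{t,q}=\sum_{j\le J}\kappa_j2^{-j}\avg\|\Pi_j(p)(\overline g_j-f_t)\|^2 ,
\]
and put $W_{t,q}=0$ otherwise. By \eqref{3.7} and the Cauchy--Schwarz inequality, the modulus of the bias at step 3 is at most $\sqrt{3LW_{t,q}}$.

In an exploration round, $\overline g_j^+$ minimizes $F(g)=\|g-\overline g_j\|^2_{C_j^{-1}}+\|g-f_t\|^2_{S_j}$. Since $C_j^{-1}\succeq S_j/2$, the minimum is at least $\frac13\|\overline g_j-f_t\|^2_{S_j}$. Evaluating $F$ at $u_t$ gives
\[
\tfrac13\|\overline g_j-f_t\|^2_{S_j}\le\Delta_t+2^{-j}\|u_t-f_t\|^2,
\]
where $\Delta_t$ refers to $\overline g_j$. In the other rounds $\Delta_t=0$. By Lemma~\ref{lem:4}, the right-hand sides sum to at most $10R_j$. By \eqref{2.3} and \eqref{3.1}, the sum of $W_{t,q}$ over the exploration rounds of layer $q$ is therefore at most $60L\Psi$. The value $W_{t,q}$ is determined before the coin is tossed, and exploration has probability at least $\varepsilon/\varepsilon_q$. Hence
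\begin{equation}\label{3.8}
\E\sum_{t=1}^T\frac{W_{t,q}}{\varepsilon_q}\le\frac{60L\Psi}{\varepsilon}.
\end{equation}

(3) \emph{Bounding the regret.} Work on the event from part (1). Call layer $q$ accurate in round $t$ if $3LW_{t,q}\le\beta^2\varepsilon_q^2$. At an accurate layer all errors in step 3 are at most $2\beta\varepsilon_q$. So if all layers below $q$ are accurate, then $A^q$ contains a best action of $A_t$, and all its actions have regret at most $16\beta\varepsilon_q$. If $q$ is the first inaccurate layer, then $16\beta\varepsilon_q\le24W_{t,q}/\varepsilon_q$. Thus a round that ends at layer $q_t$ has regret at most
\[
16\beta\varepsilon_{q_t}+24\sum_{q<q_*}W_{t,q}/\varepsilon_q .
\]
By \eqref{3.8}, the second term contributes $O(L^2\Psi/\varepsilon)$ in total. In the first term, unforced explorations and rounds with $q_t=q_*$ contribute $O(\beta L\varepsilon T)$.

It remains to count the forced explorations. The eigenvalues of $C_jS_j$ lie in $[0,2]$, so $\tr(C_jS_j)\le3\ln\det(I+C_jS_j)$. Lemma~\ref{lem:5} applies because $S_j\preceq\avg\Sigma_p\in\mathcal S$. Hence layer $q$ has at most $9L^4\Psi/\varepsilon_q^2$ forced explorations in expectation. Over all layers they contribute $O(\beta L^4\Psi/\varepsilon)$. Since $\Psi/\varepsilon=\varepsilon T=\mathcal R_1$, the result follows.
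\end{proof}

The lower bounds use the classical hidden-arm and hypercube constructions \cite[Chapters 15 and 24]{LS}, repeated in time as in \cite{BGZ,CSZ,CS}. Theorem~\ref{th:1} places the first of them inside an arbitrary kernel.

\begin{theorem}\label{th:4}
Let $1\le P\le T$.

(a) Suppose that $\mathcal Z$ contains two linearly independent vectors. For every $K\ge2$ and every learner there is a steady environment with $\E\Reg_T\ge c\,\mathcal R_1$. The constant $c>0$ depends only on the least eigenvalue of the Gram matrix of these two vectors.

(b) Let $\mathcal R_3$ be computed for a given kernel and $K=\infty$. There is a kernel with effective dimension $D'\le D$ for which every learner has $\E\Reg_T\ge c\,\mathcal R_3$ in some steady environment. Here $c>0$ is absolute.
\end{theorem}
\begin{proof}
Choose $n$ that attains at least half of the supremum in \eqref{rate}, and write $D=D(n)$, $\kappa=\kappa(n)$. Let $\epsilon T$ be the corresponding minimum multiplied by a sufficiently small constant. Since $\kappa\le n$, we can ensure $\epsilon\le1/6$.

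In both parts we draw independent random functions $f^1,f^2,\dots$. The environment stays at $f^1$ for $\tau$ rounds, moves linearly to $f^2$ during the next $\tau$ rounds, stays there for $\tau$ rounds, and so on. At least $T/2$ rounds belong to the constant stretches. The environment is admissible if
\begin{equation}\label{3.9}
\|f^r\|\le\min\{1,\ \tau P/(2T)\}\qquad\text{for all }r.
\end{equation}
Rewards take the values $\pm1$. For means $u,u'\in[-1/2,1/2]$, the Kullback--Leibler divergence between two such rewards is at most $2(u-u')^2$. It suffices to bound from below the regret averaged over the functions $f^r$.

(a) Suppose first that $D\ge16$. Take an empirical second moment $\Sigma=N^{-1}\sum_iz^i\otimes z^i$, $z^i\in\mathcal Z$, with $\tr[n\Sigma(I+n\Sigma)^{-1}]\ge D/2$. Apply Theorem~\ref{th:1} to $w_i=(I+n\Sigma)^{-1/2}z^i$. Here $\tr W\ge D/(2n)$ and $\|W\|\le1/n$. Since $(I+n\Sigma)^{-1/2}$ is a contraction, we get $M=\lfloor D/8\rfloor$ actions whose Gram matrix is at least $\rho^2I$, where $\rho^2=D/(8n)$. Put $a=\min\{K,M\}$ and form $m=\lfloor M/a\rfloor$ disjoint groups of $a$ actions. If $D<16$, use the two independent vectors, with $m=1$, $a=2$, and $\rho^2$ equal to the least eigenvalue of their Gram matrix. In both cases
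\[
a\asymp\kappa,\qquad m\asymp D/\kappa,\qquad \rho^2\gtrsim D/n .
\]

To draw $f^r$, mark one uniformly random action in each group. Take the minimum-norm function that equals $\epsilon$ on the marked actions and $0$ on the other actions of the groups. Its norm is at most $\epsilon\sqrt m/\rho$. Offer the groups cyclically, and put $h=\lfloor a/(32\epsilon^2)\rfloor$, $\tau=mh$. Condition \eqref{3.9} holds if
\[
\epsilon\le\rho/\sqrt m,\qquad 128\epsilon^3\le\rho a\sqrt m\,P/T .
\]
Both inequalities follow from the choice of $\epsilon$, because $\rho/\sqrt m\gtrsim\sqrt{\kappa/n}$ and $\rho a\sqrt m\gtrsim\sqrt{D^2\kappa/n}$.

Fix a round in a constant stretch, and condition on all marks except the current mark of the offered group. Compare the law of the history with its law when this mark is deleted. Up to this round the mark has mattered in at most $2h$ rounds, and only when the marked action was played. The divergence from the law without the mark, averaged over the position of the mark, is thus at most $4h\epsilon^2/a\le1/8$. By Pinsker's inequality, the learner plays the marked action with probability at most $1/a+1/4\le3/4$. The expected regret is therefore at least $\epsilon T/8$.

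(b) Put $m=\lfloor D\rfloor$ and take the linear kernel on $\{\pm n^{-1/2}\}^m$. Offer the whole cube in every round. Every second moment has rank at most $m$ and trace $m/n\le1$. Hence
\[
D'(n')\le\max\{1,\min\{m,n'm/n\}\}\le D(n')\qquad\text{for all }n'.
\]
Let $f^r$ be uniform on $\{\pm\epsilon\sqrt n/m\}^m$, so that $\|f^r\|=\epsilon\sqrt{n/m}$. Put $\tau=\lfloor m^2/(32\epsilon^2)\rfloor$. Condition \eqref{3.9} holds if $\epsilon\le\sqrt{m/n}$ and $128\epsilon^3\le\sqrt{m^5/n}\,P/T$. Again both follow from the choice of $\epsilon$.

Flipping one sign of $f^r$ changes every mean by at most $2\epsilon/m$. Up to any round of the $r$th constant stretch, this produces a divergence of at most $16\tau\epsilon^2/m^2\le1/2$. So each coordinate of the action has the wrong sign with probability at least $1/4$. A wrong sign costs $2\epsilon/m$, and the expected regret is at least $\epsilon T/4$.
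\end{proof}

\begin{remark}
Since $\mathcal R_3\le K^{1/3}\mathcal R_1$, Theorems~\ref{th:2} and~\ref{th:4}(a) match up to logarithms when $K$ is bounded. Theorems~\ref{th:3} and~\ref{th:4}(a) match for all finite $K$, up to logarithms of $K$ and $T$.

Let $D(n)\asymp n^\alpha$. In the three rows of the table, the first term in \eqref{rate} is maximal at $n\asymp1$ when $\alpha\le1/5$, $\alpha\le1/2$ and $\alpha\le1/3$, respectively. Otherwise the two terms balance at $n\asymp(T/P)^{1/(1+\alpha)}$ in the first two rows, and at $n\asymp T/P$ in the third. This gives the stated exponents. In the first row a single kernel is hard for all $T$ and $P$. Place the cubes of Theorem~\ref{th:4}(b) with $m=2^i$, $n=m^{1/\alpha}$, $i\ge0$, in orthogonal subspaces. Their union has effective dimension at most $\sum_i\min\{2^i,n'2^{i(1-1/\alpha)}\}=O(n'^\alpha)$ at $n'\ge1$.
\end{remark}

\begin{remark}
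For the Mat\'ern kernel on $[0,1]^d$ we have $\alpha=d/(2\nu+d)$. Indeed, the span of $m$ grid actions approximates every action with squared error $O(m^{-2\nu/d})$ \cite{Wendland}, so $D(n)\le m+O(nm^{-2\nu/d})$. The eigenvalue decay under the uniform distribution gives the matching lower estimate. Continuous action sets have $1/T$-nets of size $T^{O(1)}$. Thus the order in the fixed-set lower bound of \cite{CS} is attained even with changing sets: in all adaptive environments if $\nu\ge2d$, and in steady environments for every $\nu$. For $P=1$ and $\nu\le2d$, Theorem~\ref{th:2} gives $\widetilde O(T^{(\nu+2d)/(2\nu+2d)})$, the rate proved in \cite{WWR} for GP-UCB without any drift.
\end{remark}

\begin{remark}
Every operator used by the algorithms is a multiple of $I$ plus an operator on the span of the actions offered so far. The lists of Lemma~\ref{lem:2} have polynomial length. Hence the layered algorithm needs a number of kernel evaluations and matrix operations that is polynomial in $T$ and $K$. The algorithm of Theorem~\ref{th:2} is not efficient, because Level 2 averages over exponentially many schedules. If $\|f_t-f_{t-1}\|\le P/T$, the single schedule given by $P_t=(t-1)P/T$ suffices, even against an adaptive environment. The cost is then polynomial in $T$ and $\max_t|A_t|$.
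\end{remark}

\section{Conclusion}\label{sec:4}

We carried the hierarchical discounting of \cite{Rokhlin} from online regression over to kernel bandits with changing action sets. Giving each spectral band its own discount avoids the factor of full dimension in the standard reduction to regression. Up to logarithms, this determines the minimax dynamic regret in three settings: arbitrary action sets over the class of kernels with a given effective dimension, bounded action sets for each kernel, and steady environments for each kernel and each number of actions.

Several questions remain. For an individual kernel with large action sets and an environment that is not steady, we only know that the minimax regret lies between $\mathcal R_1$ and $\mathcal R_3$. The Mat\'ern kernel with $\nu<2d$ is such a case. Both algorithms need the budget $P$, and the bounds are not designed for $P<1$. Finally, it would be useful to replace the average over all schedules by a polynomial-time procedure.\end{document}
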